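# Complete Problems with Two Literals per Level of the Exponential Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boolean formulas with $k$ alternating function quantifiers are complete for the $k$-th level of the exponential hierarchy. The known reductions produce a matrix that grows with the input. We ask how many literals are really needed if functions have unbounded arity but only variables and constants as arguments. The answer is two per level. Truth of sentences $\exists f\,\forall\vec x\,\exists y\,\forall\vec w\,\exists y'\,(f(s)\land\neg f(t))$ is **NEXP**-complete. For every $k\ge1$, a Horn and Krom matrix with $2k$ literals, under four blocks of propositional quantifiers, gives a complete problem for $\Sigma^E_k$, and likewise for $\Pi^E_k$. Over the connectives $\land,\lor,\neg$, fewer literals do not suffice unless $\Sigma^E_k=\Pi^E_k$. The two-literal problem falls into **PSPACE** if its propositional prefix avoids the subsequence $\forall\exists\forall\exists$.

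## 1 Introduction

Quantified Boolean formulas supply complete problems for all levels of the polynomial hierarchy [14, 15]. If Boolean functions may be quantified too, they do the same for the exponential hierarchy, as shown by Lohrey [10] and Lück [11]. The first level corresponds to the dependency QBF (DQBF) of Peterson, Reif and Azhar [12].

Much of the later work asks which syntactic restrictions preserve this hardness. Lück [11] treats conjunctive and disjunctive normal forms, as well as functions that always occur with the same arguments (see also [6]). Hannula, Kontinen, Lück and Virtema [7] show that formulas with $k$ blocks of function quantifiers mostly stay complete for level $k$ or $k-1$ when every clause is Horn and has at most two literals. Fung and Tan [4] prove that DQBF is **NEXP**-complete with three Skolem functions and **PSPACE**-complete with two. Cheng et al. [3] refine this for normal forms. In all these results the number of literals grows with the input.

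In his conclusion, Lück explains the robustness of normal forms by pointing out that one cannot see at a glance whether a conjunction of function literals is contradictory. This suggests a question that seems not to have been studied. How hard is a single quantified conjunction $f(s)\land\neg f(t)$, and how many literals does each level of the hierarchy require?

For ordinary QBF, a bounded number of literals makes the problem trivial. In first-order logic the analogous question is classical: Lewis and Goldfarb [9] proved that satisfiability is undecidable with five atomic subformulas. In a similar spirit, Gottlob and Papadimitriou [5] proved that single-rule datalog is **EXP**-complete. But a first-order sentence with matrix $P(s)\land\neg P(t)$ is easy to test for satisfiability, by Skolemization and one unification. We will see that the Boolean domain behaves very differently.

**Contribution.** We consider prenex formulas over $\land,\lor,\neg$ in which all arguments of functions are variables or constants. Arities are unbounded. We prove that truth of sentences

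$$\exists f\;\forall\vec x\,\exists y\,\forall\vec w\,\exists y'\;\big(f(s)\land\neg f(t)\big)$$

is **NEXP**-complete, where $y$ and $y'$ are single propositions (Section 3). Apart from the lengths of $\vec x$ and $\vec w$, an instance consists only of the two argument lists $s$ and $t$.

Each further level costs two more literals (Section 4). With a matching upper bound, this determines the complexity for every bound $m\ge2$ on the number of literals: it is that of level $\lfloor m/2\rfloor$. The hard matrices consist of unit clauses and implications, so they obey the clause restriction of [7]. They use four blocks of propositional quantifiers, where the normal forms of [7, 11] end in a single block. For two literals this cannot be avoided unless $\mathbf{PSPACE}=\mathbf{NEXP}$ (Section 5).

## 2 Preliminaries

We use alternating Turing machines as in [2]. The class $\Sigma^E_k$ ($\Pi^E_k$) contains the problems decidable in time $2^{n^{O(1)}}$ with $k$ alternation phases, the first being existential (universal). Thus $\Sigma^E_1=\mathbf{NEXP}$. Polynomially many phases give $\mathbf{AEXP}(\mathrm{poly})$. Hardness and completeness refer to logspace many-one reductions. Throughout, $\Game$ stands for $\exists$ or $\forall$.

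**Definition 1.** A *pattern* is a tuple whose entries are propositional variables or the constants $0,1$. Entries may repeat. An *atom* is a propositional variable or an expression $f(p)$, where $f$ is a function symbol and $p$ is a pattern. A *sentence* is a closed formula

$$\Game_1f_1\cdots\Game_kf_k\;\Pi\;H,$$

where the $f_i$ range over Boolean functions of given arities, $\Pi$ is a prefix of propositional quantifiers, and the *matrix* $H$ is built from atoms and constants with $\land,\lor,\neg$. Its *number of literals* is the number of occurrences of atoms in $H$. Arguments of functions are not counted.

Sentences are therefore prenex and have no nested function symbols. Constants are allowed as arguments, as in the normal forms constructed in [11]. We write $p(\theta)$ for the string obtained from the pattern $p$ under an assignment $\theta$, and we identify assignments to an ordered list of variables with strings.

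**Theorem 2** ([11, Section 4]; see also [10]). *Let $\Game_1,\dots,\Game_k$ alternate, with $\Game_k=\exists$. Truth of sentences $\Game_1A_1\cdots\Game_kA_k\,\forall\vec z\,H$ is $\Sigma^E_k$-complete if $\Game_1=\exists$, and $\Pi^E_k$-complete if $\Game_1=\forall$. If $k$ is part of the input, it is $\mathbf{AEXP}(\mathrm{poly})$-complete.*

The upper bounds hold for any quantifiers $\Game_k$ and any propositional prefix. A machine guesses the truth tables in the order of their quantifiers and evaluates the rest in deterministic exponential time. Membership in all completeness results below follows in this way.

The next notion lets one construction serve for all levels.

**Definition 3.** A *guard* of width $e\ge0$ is a nonempty set $D\subseteq\{0,1\}^e$. A string is *admissible* if its last $e$ bits form an element of $D$.

The reductions in Section 3 know $e$ but not $D$, and they are correct for every guard of width $e$. For the first level we take $e=0$, so that all strings are admissible.

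## 3 Second-order QBF with two literals

The reduction passes through two intermediate problems. The first asks for an independent set in a succinctly given graph. The second is a single disequation with three occurrences of a function symbol.

**Definition 4.** A *pattern graph* on $\{0,1\}^n$ is given by pairs $(s_1,t_1),\dots,(s_m,t_m)$, $m\ge1$, where $s_j$ and $t_j$ are equally long patterns in the variables $x_1,\dots,x_n$. Vertices $v,v'$ are adjacent if, for some $j$,

$$s_j(v)=t_j(v')\quad\text{or}\quad s_j(v')=t_j(v).$$

Loops are allowed, and a vertex with a loop belongs to no independent set.

Assume $n\ge e+3$, and let $\pi$ rotate the first three bits of a vertex cyclically. A *transversal* is an independent set that meets the $\pi$-orbit of every admissible vertex.

The first step is a succinct version of the usual reduction from satisfiability to independent sets (cf. [8]).

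**Lemma 5.** *Let $C$ be a matrix with one function symbol $B$ and with at least $e$ propositions $\vec z$. In logarithmic space one can compute a pattern graph such that, for every guard of width $e$, the graph has a transversal if and only if some $B$ satisfies $C$ under all admissible assignments to $\vec z$.*

*Proof.* Write $C$ as a circuit of binary NAND gates whose input gates are atoms and constants. Name the gates by binary strings of equal length. A vertex consists of three bits, a string of that length, and an assignment $z$ to $\vec z$. For a gate $g$, write $[0,g,z]$, $[1,g,z]$, $[2,g,z]$ for the vertices that begin with $100$, $010$, $001$. They form a $\pi$-orbit. The first *claims* that $g$ has value $0$ under $z$, and the other two claim the value $1$.

For all $z,z'$ and all $i,j\in\{1,2\}$, introduce the following edges.

1. If $g=\mathrm{NAND}(g_1,g_2)$, join $[0,g,z]$ to $[0,g_i,z]$, and join $[i,g,z]$ to $[j,g_i,z]$.
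2. If $g$ is a proposition or a constant, put a loop at each vertex that makes a false claim about $g$.
3. If $g=B(p)$ and $g'=B(p')$, possibly with $g=g'$, join $[0,g,z]$ to $[i,g',z']$ whenever $p(z)=p'(z')$.
4. If $g$ is the output gate, put a loop at $[0,g,z]$.

These are polynomially many families of edges. Each is described by equations between a bit of the first endpoint (or a constant) and a bit of the second endpoint (or a constant). Hence they define a pattern graph.

Suppose that $B$ is as required. For every admissible $z$ and every gate $g$, select one vertex with the correct claim. If $g$ is a NAND gate of value $1$, select $[i,g,z]$ for an $i$ such that $g_i$ has value $0$. Add all vertices that make no claim, which are isolated. The result is a transversal.

Conversely, choose from a transversal one vertex for every gate and every admissible $z$. By the edges of type 3, the claims about the atoms $B(p)$ agree with some function $B$. By types 2 and 1 and induction along the circuit, all chosen claims are correct for this $B$. By type 4, the output is $1$ for every admissible $z$. ∎

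Next we store all $m$ pairs in one pattern. The different pairs are recovered by comparing this pattern with different shifts of itself.

**Lemma 6.** *From a pattern graph with $m$ pairs one can compute in logarithmic space a pattern $W$ and a permutation $\tau$ of its positions with the following properties. Let $W[v]$ be the set of strings obtained from $W$ by assigning $v$ to $x_1,\dots,x_n$ and arbitrary values to the other variables.*

1. *If $s_j(v)=t_j(v')$, then $\tau^{2j-1}W[v]\cap W[v']\neq\emptyset$.*
2. *If $\tau^hW[v]\cap W[v']\ne\emptyset$ for an odd integer $h$, then $v$ and $v'$ are adjacent.*

*Proof.* Let $\delta_j=2j-1$. For every $j$ and every position $i$ of $s_j$, the pattern $W$ has a track of $4m$ cells, indexed modulo $4m$. Cell $0$ holds the $i$-th entry of $t_j$, and cell $\delta_j$ holds the $i$-th entry of $s_j$. Every other cell holds its own fresh variable. The permutation $\tau$ rotates each track, so that $(\tau a)_\ell=a_{\ell+1}$.

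Let $h$ be odd. On a track belonging to $j$, the condition $a\in W[v]$ prescribes the cells $0$ and $\delta_j$. The condition $\tau^ha\in W[v']$ prescribes the cells $h$ and $h+\delta_j$. A cell is prescribed twice only if $h\equiv\pm\delta_j$.

The numbers $\pm\delta_1,\dots,\pm\delta_m$ represent each odd residue modulo $4m$ exactly once. If $h\equiv\delta_j$, the two conditions are thus compatible exactly when $s_j(v)=t_j(v')$. If $h\equiv-\delta_j$, they are compatible exactly when $t_j(v)=s_j(v')$. ∎

**Lemma 7.** *From a pattern graph one can compute in logarithmic space patterns $p,q,r$ such that, for every guard of width $e$, the graph has a transversal if and only if some Boolean function $F$ satisfies*

$$F(F(p),q)\neq F(r)\tag{1}$$

*under all assignments that make $q$ admissible.*

*Proof.* Take $W$ and $\tau$ from Lemma 6. A *node* is a string $\alpha=(c,a,v)$ made of a *register* $c=c_0\dots c_{2m-1}$, a *tape* $a$ of the same length as $W$, and a vertex $v$. It is admissible exactly if $v$ is. Define

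$$\rho(c,a,v)=(c_1\dots c_{2m-1}0,\ \tau a,\ \pi v),\qquad \widehat\alpha=(c_0,\alpha).$$

The map $\rho$ preserves admissibility. Let $U[v]$ be the set of all nodes whose tape lies in $W[v]$, whatever their register and vertex are. We require

$$F(F(\widehat\gamma),\alpha)\neq F(\widehat{\rho\alpha})\qquad\text{for all admissible }\alpha=(c,a,v)\text{ and all }\gamma\in U[v].$$

This has the form (1). Indeed, let $q=\alpha$ be a tuple of distinct variables. Then $r=\widehat{\rho\alpha}$ is a pattern in these variables, and $p=\widehat\gamma$ is a pattern in $v$ and fresh variables.

Such an $F$ exists if and only if the nodes have a $\{0,1\}$-colouring $\chi$ such that every admissible $\alpha=(c,a,v)$ satisfies

$$\chi(\alpha)\ne\chi(\rho\alpha)\qquad\text{or}\qquad \chi\text{ is constantly }1-c_0\text{ on }U[v].\tag{2}$$

Given $F$, put $\chi(\alpha)=F(\widehat\alpha)$. If some $\gamma\in U[v]$ has colour $c_0$, then the disequation for $\alpha$ and $\gamma$ says $\chi(\alpha)\neq\chi(\rho\alpha)$. Given $\chi$, put $F(c_0,\alpha)=\chi(\alpha)$ and $F(1-c_0,\alpha)=1-\chi(\rho\alpha)$. The disequation then holds by (2) if $\chi(\gamma)=c_0$, and by definition otherwise.

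*From a colouring to a transversal.* Let $S$ be the set of vertices $v$ such that $\chi$ is constantly $1$ on $U[v]$.

Let $v$ be admissible. The node $\alpha=(\vec0,\vec0,v)$ is fixed by $\rho^3$, so the first alternative of (2) fails at one of $\alpha,\rho\alpha,\rho^2\alpha$. That node has register $\vec 0$, so by the second alternative its vertex lies in $S$. Hence $S$ meets the orbit of $v$.

Suppose that $v,v'\in S$ are adjacent, possibly with $v=v'$. By Lemma 6, after exchanging them if necessary, there are a tape $a\in W[v]$ and an odd $h$ with $0<h<2m$ and $\tau^ha\in W[v']$. Fix an admissible vertex $u$, which exists because the guard is nonempty. For $i<2m$, let $c_i$ be the colour of some node in $U[\pi^iu]$, and put $\alpha=(c,a,u)$.

For $i<h$, the node $\rho^i\alpha$ has vertex $\pi^iu$, and its register begins with $c_i$. By the choice of $c_i$, the second alternative of (2) fails there. So the colours of $\alpha,\rho\alpha,\dots,\rho^h\alpha$ alternate, and $\chi(\alpha)\neq\chi(\rho^h\alpha)$. But $\alpha\in U[v]$ and $\rho^h\alpha\in U[v']$ both have colour $1$. This contradiction shows that $S$ is independent.

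*From a transversal to a colouring.* Let $S$ be a transversal and $T=\bigcup_{v\in S}W[v]$. If the tape of a node lies in $\tau^hT$ for an integer $h$, give the node colour $1$ for even $h$ and colour $0$ for odd $h$. This is well defined by Lemma 6, since $S$ is independent. These nodes satisfy the first alternative of (2), and $\chi$ is constantly $1$ on $U[v]$ for each $v\in S$.

Since $\tau$ is a bijection, $\rho$ maps the set of remaining nodes into itself. Choose a *root* on each $\rho$-cycle in this set. All nodes on a cycle have register $\vec0$, and their vertices run through a whole $\pi$-orbit. If this orbit is admissible, we can and do choose a root whose vertex is in $S$. Colour each remaining node $\alpha$ by the parity of the least $i\ge0$ for which $\rho^i\alpha$ is a root. Nodes other than roots satisfy the first alternative of (2), and admissible roots satisfy the second. ∎

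Theorem 2 with $k=1$, together with Lemmas 5 and 7 for $e=0$, already gives the following.

**Corollary 8.** *Given patterns $p,q,r$ in variables $\vec z$, it is **NEXP**-complete to decide whether $\exists F\,\forall\vec z\;F(F(p),q)\neq F(r)$.*

A violation of (1) involves three values of $F$. A violation of $f(s)\land\neg f(t)$ involves only two assignments, one for each literal. The next two lemmas close this gap. The first turns a condition on three strings into a walk in a directed graph. Its idea is to split an equality test into two halves, one enforced by the predecessor and one by the successor.

**Lemma 9.** *Let $p_1,p_2,p_3$ be patterns of length $\ell$ in variables $\vec z$, and let $\vec x$ be $\ell$ new variables. In logarithmic space one can compute equally long patterns $s,t$, in $\vec x$ and further variables, such that the following are equivalent for all $a_1,a_2,a_3\in\{0,1\}^\ell$.*

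1. *Some assignment $z$ satisfies $p_i(z)=a_i$ for $i=1,2,3$.*
2. *There are assignments $\theta_1,\theta_2,\theta_3$ with $\vec x(\theta_i)=a_i$ such that $s(\theta_1)=t(\theta_2)$ and $s(\theta_2)=t(\theta_3)$.*

*Proof.* Take new tuples of variables $\vec x^-,\vec x^+$ of length $\ell$ and $\vec w_1,\vec w_2,\vec w_3$ of length $3\ell$. Put $X=(\vec x^-,\vec x,\vec x^+)$ and $P=(p_1,p_2,p_3)$, and define

$$\begin{array}{rcllllll}
s&=&(\vec x,&\vec x^+,&X,&\vec w_2,&\vec w_3,&\vec w_3),\\
t&=&(\vec x^-,&\vec x,&\vec w_1,&\vec w_1,&\vec w_2,&P).
\end{array}$$

The equation $s(\theta)=t(\theta')$ says that

$$\vec x(\theta)=\vec x^-(\theta'),\qquad \vec x^+(\theta)=\vec x(\theta'),$$
$$X(\theta)=\vec w_2(\theta)=\vec w_1(\theta'),\qquad \vec w_3(\theta)=\vec w_2(\theta')=P(\theta').$$

So condition 2 gives $(a_1,a_2,a_3)=X(\theta_2)=\vec w_2(\theta_2)=P(\theta_2)$, which is condition 1.

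Conversely, assume condition 1. Let every $\theta_i$ assign $z$ to $\vec z$ and $(a_{i-1},a_i,a_{i+1})$ to $X$, with $a_0$ and $a_4$ arbitrary. Let $\vec w_2$ have the value $X(\theta_1)$ in $\theta_1$, and the value $(a_1,a_2,a_3)$ in $\theta_2$ and $\theta_3$. For $i=1,2$, put $\vec w_1(\theta_{i+1})=\vec w_2(\theta_i)$ and $\vec w_3(\theta_i)=\vec w_2(\theta_{i+1})$. All the required equations hold. ∎

The second lemma forbids such walks with two literals. It combines the familiar division of a digraph without long walks into layers with the two strategies of the two-player hat puzzle, "equal" and "different" (see [1]). It depends on the domain having exactly two elements.

**Lemma 10.** *Let $E$ be the set of arcs of a directed graph on $\{0,1\}^\ell$, loops allowed. Then $E$ has no walk of three arcs if and only if there is an $(\ell+2)$-ary Boolean function $f$ such that every arc $(a,a')\in E$ satisfies*

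$$\forall b\,\forall b'\,\exists y'\;\big(f(a,y',b)\land\neg f(a',b',y')\big).$$

*Proof.* Call a vertex *inner* if it has an incoming and an outgoing arc. A walk of three arcs exists exactly if both ends of some arc are inner. View $f_a=f(a,\cdot,\cdot)$ as a $2\times2$ matrix.

Suppose that $f$ exists. If $a$ has an outgoing arc, each column of $f_a$ contains a one. If $a$ has an incoming arc, each row of $f_a$ contains a zero. For inner $a$ there are thus exactly two ones and two zeros, and $f_a$ is a permutation matrix. If both ends of an arc $(a,a')$ were inner, we could choose $b$ with $f_a(1,b)=0$ and $b'$ with $f_{a'}(b',0)=1$. Then neither value of $y'$ would work.

Suppose that no arc has two inner ends. Let $f_a$ be the all-one matrix if $a$ has no incoming arc, the identity matrix if $a$ is inner, and the zero matrix otherwise. Consider an arc $(a,a')$. If $a$ has no incoming arc, then $y'=\neg b'$ works. Otherwise $a$ is inner and $f_{a'}$ is zero, so $y'=b$ works. ∎

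**Theorem 11** (Two-literal normal form). *From $C$ and $e$ as in Lemma 5 one can compute in logarithmic space patterns $s,t$ in variables $\vec x,y,\vec g,\vec w,y'$, with $|\vec g|=e$, such that the following holds for every guard $D$ of width $e$. Some $B$ satisfies $C$ under all admissible assignments if and only if*

$$\exists f\;\forall\vec x\,\exists y\;\forall\vec g\in D\;\forall\vec w\,\exists y'\;\big(f(s)\land\neg f(t)\big).\tag{3}$$

*Proof.* Apply Lemmas 5 and 7 to obtain $p,q,r$. Let $q^*$ consist of the last $e$ entries of $q$. With two new variables $\sigma,\sigma'$, put

$$p_1=(p,\sigma,q^*),\qquad p_2=((\sigma,q),\sigma',q^*),\qquad p_3=(r,\sigma',q^*).$$

For a function $F$, let $X_F$ be the set of all strings $(x,F(x),g)$ with $g\in D$. Then $F$ violates (1) for some admissible value of $q$ if and only if some assignment puts all of $p_1,p_2,p_3$ into $X_F$.

Apply Lemma 9 to $p_1,p_2,p_3$, with $(\vec x,y,\vec g)$ as the distinguished variables. Call the resulting patterns $s_0,t_0$ and their further variables $\vec w_0$. Let $E_F$ consist of the arcs $(s_0(\theta),t_0(\theta))$ for all $\theta$ that give $(\vec x,y,\vec g)$ a value in $X_F$. By Lemma 9, $F$ violates (1) if and only if $E_F$ has a walk of three arcs, namely those of $\theta_3,\theta_2,\theta_1$ in this order.

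Put $s=(s_0,y',b)$, $t=(t_0,b',y')$ and $\vec w=(\vec w_0,b,b')$. By Lemma 10, $F$ satisfies (1) for all admissible $q$ if and only if

$$\exists f\;\forall\vec x\;\forall\vec g\in D\;\forall\vec w\,\exists y'\;\big(f(s)\land\neg f(t)\big)$$

holds with $y$ replaced by $F(\vec x)$. Such an $F$ exists exactly if (3) holds, since $F$ is a Skolem function for $y$. ∎

Taking $e=0$ and applying Theorem 2 with $k=1$, we obtain the result for the first level.

**Corollary 12.** *Truth of sentences $\exists f\,\forall\vec x\,\exists y\,\forall\vec w\,\exists y'\,(f(s)\land\neg f(t))$ is **NEXP**-complete.*

The constants can be removed at the cost of two more quantifiers. This gives a statement about first-order logic.

**Corollary 13.** *It is **NEXP**-complete to decide whether a prenex first-order formula with matrix $P(s)\land\neg P(t)$, where $s,t$ are tuples of bound variables, has a two-element model.*

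*Proof.* Membership is clear. In the sentence constructed for Corollary 12, replace $0$ and $1$ by new variables $o_0,o_1$, quantified existentially directly after $f$. Complementing all propositions and all arguments of $f$ is a symmetry, so we may assume $o_0=0$.

The choice $o_1=1$ gives back the original sentence. The choice $o_1=0$ gives the sentence for the pattern graph in which every constant $1$ has been replaced by $0$, because the steps after Lemma 5 introduce no constant $1$. In that graph the vertex $\vec0$ has a loop and forms an orbit by itself. So there is no transversal, and this choice fails. ∎

## 4 Fragments with a bounded number of literals

For the higher levels, the guard will be the joint graph of the outer functions. Each of these functions is then consulted at only one place, and such an access costs two literals.

**Lemma 14.** *Let $\Psi$ be a formula in which $A$ occurs only once, in a positively occurring condition $A(\vec u)=d$. Write $\Psi[\psi]$ for the result of replacing this condition by $\psi$. For new symbols $f,\vec v,b$,*

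$$\begin{aligned}
\exists A\,\Psi&\;\equiv\;\exists f\;\Psi\big[f(\vec u,d)\land\forall\vec v\,\exists b\,\neg f(\vec v,b)\big],\\
\forall A\,\Psi&\;\equiv\;\forall f\;\Psi\big[f(\vec u,d)\lor\exists\vec v\,\forall b\,\neg f(\vec v,b)\big].
\end{aligned}$$

*Proof.* Each substituted formula defines a relation between $\vec u$ and $d$, and $\Psi$ is monotone in this relation. For every $f$, the first relation is contained in the graph of some function, and the second contains the graph of some function. If $f$ is the characteristic function of the graph of $A$, both relations equal that graph. ∎

**Definition 15.** A sentence is *paired* if it has the form

$$\Game_1f_1\cdots\Game_kf_k\;\Pi\;\bigwedge_{i=1}^k\big(f_i(s_i)\circ_i\neg f_i(t_i)\big),$$

where the $\Game_i$ alternate, $\Pi$ has at most four quantifier blocks, and $\circ_i$ is $\land$ if $\Game_i=\exists$ and $\lor$ if $\Game_i=\forall$.

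This matrix is a CNF with $2k$ literals that is both Horn and Krom. For example, the function prefix $\exists f_1\forall f_2$ comes with the matrix

$$f_1(s_1)\land\neg f_1(t_1)\land\big(f_2(s_2)\lor\neg f_2(t_2)\big).$$

**Theorem 16.** *For every $k\geq1$, truth of paired sentences with $k$ function symbols is $\Sigma^E_k$-complete if $\Game_1=\exists$, and $\Pi^E_k$-complete if $\Game_1=\forall$. Truth of arbitrary paired sentences is $\mathbf{AEXP}(\mathrm{poly})$-complete.*

*Proof.* Let $\varphi=\Game_1A_1\cdots\Game_{k-1}A_{k-1}\exists A_k\,\forall\vec z\,H$ be as in Theorem 2. We translate both $\varphi$ and $\neg\varphi$ into paired sentences, with the function prefix of $\varphi$ and its dual, respectively. This covers both alternating prefixes of length $k$. The translation uses logarithmic space even when $k$ is part of the input, so all claims follow.

Pad the $A_i$ to a common arity $a$. Let $H'$ result from $H$ by replacing each atom $A_i(p)$ by $B(\langle i\rangle,p)$, where $\langle i\rangle$ is a binary code of fixed length. With new variables $\vec u$ of length $a$ and $\vec d=d_1,\dots,d_{k-1}$, define

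$$C(\vec z,\vec u,\vec d)=H'\land\bigwedge_{i<k}\big(B(\langle i\rangle,\vec u)\leftrightarrow d_i\big).$$

Fix $A_1,\dots,A_{k-1}$ and take the guard

$$D=\{(u,A_1(u),\dots,A_{k-1}(u)) : u\in\{0,1\}^a\}.$$

A function $B$ satisfies $C$ under all admissible assignments exactly if $B(\langle i\rangle,\cdot)=A_i$ for all $i<k$ and $A_k=B(\langle k\rangle,\cdot)$ satisfies $\forall\vec z\,H$. By Theorem 11, $\exists A_k\forall\vec z\,H$ is therefore equivalent to (3), where $s$ and $t$ do not depend on $A_1,\dots,A_{k-1}$.

Rename the tuple $\vec g$ in (3) as $(\vec u,\vec d)$, keeping it disjoint from the other variables there. Write $\Delta$ for $\bigwedge_{i<k}A_i(\vec u)=d_i$. For each $\vec u$, exactly one $\vec d$ satisfies $\Delta$. Hence, for all $A_1,\dots,A_{k-1}$,

$$\begin{aligned}
\exists A_k\forall\vec z\,H&\iff\exists f\;\forall\vec x\;\exists y\;\forall\vec u\,\vec w\;\exists\vec d\,y'\;\big(\Delta\land f(s)\land\neg f(t)\big),\\
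\neg\exists A_k\forall\vec z\,H&\iff\forall f\;\exists\vec x\;\forall y\;\exists\vec u\,\vec w\,\vec d\;\forall y'\;\big(\Delta\land(f(t)\lor\neg f(s))\big).
\end{aligned}$$

Put the quantifiers $\Game_iA_i$, $i<k$, in front of the first right-hand side, and their duals in front of the second. This gives formulas equivalent to $\varphi$ and $\neg\varphi$. In both, apply Lemma 14 to each $A_i$ in turn. The conjunct $A_i(\vec u)=d_i$ becomes $f_i(\vec u,d_i)\circ_i\kappa_i$, where $\kappa_i$ is $\forall\vec v_i\exists b_i\,\neg f_i(\vec v_i,b_i)$ or $\exists\vec v_i\forall b_i\,\neg f_i(\vec v_i,b_i)$.

It remains to move the quantifiers of the $\kappa_i$ into the four existing blocks. The formula $\kappa_i$ occurs once, positively, and shares no propositional variable with its context. With the functions and the variables bound further out fixed, that context is a monotone map $\{0,1\}\to\{0,1\}$. Such a map commutes with minima and maxima. So the quantifiers of $\kappa_i$ can be moved to any places in the propositional prefix, provided that $\vec v_i$ stays before $b_i$. Put $\vec v_i$ into the first block of its type and $b_i$ into the following block. The resulting sentences are paired. ∎

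Negating paired sentences gives the same results for matrices in DNF with $2k$ literals. So the symmetry between CNF and DNF found in [11] persists for matrices of constant size.

A simple upper bound completes the classification.

**Theorem 17.** *Let $m\ge2$ and $k=\lfloor m/2\rfloor$. Truth of sentences with at most $m$ literals is logspace equivalent to the disjoint union of a $\Sigma^E_k$-complete and a $\Pi^E_k$-complete problem.*

*Truth of sentences with fewer than $2k$ literals is in $\Sigma^E_k\cap\Pi^E_k$. In particular, it is hard for neither class unless $\Sigma^E_k=\Pi^E_k$.*

*Proof.* Both parts of the disjoint union reduce to the problem by Theorem 16.

For the converse, suppose that a function symbol occurs only positively or only negatively. The scope of its quantifier is then monotone or antitone in that function, so one of the two constant functions is an optimal choice. Which one is determined by the sign and the quantifier. Replace all such symbols by the corresponding constants. Each remaining symbol occurs at least twice, so at most $k$ remain.

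The algorithm described after Theorem 2 now works in $\Sigma^E_k$ or in $\Pi^E_k$, according to the first remaining function quantifier. This gives the reduction to the disjoint union. With fewer than $2k$ literals, at most $k-1$ symbols remain, and the algorithm fits into both classes. ∎

## 5 Fragments of lower complexity

A propositional prefix that does not contain $\forall\exists\forall\exists$ as a subsequence has the form $\exists^*\forall^*\exists^*\forall^*$. The next theorem therefore shows that Corollary 12 needs all four blocks and both existential propositions, unless $\mathbf{PSPACE}=\mathbf{NEXP}$.

**Theorem 18.** *Truth of sentences $\exists f\,\Pi\,(f(s)\land\neg f(t))$ with $\Pi$ of the form $\exists^*\forall^*\exists^*\forall^*$ is in **PSPACE**.*

*Proof.* Try all values for the first block and substitute them as constants. We may thus assume $\Pi=\forall\vec x\,\exists\vec y\,\forall\vec w$. A *strategy* $Y$ maps values of $\vec x$ to values of $\vec y$. A *collision* is a pair of assignments $\theta^L,\theta^R$ that both obey $Y$ and satisfy $s(\theta^L)=t(\theta^R)$. The sentence is true exactly if some strategy has no collision.

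Take the constants $0,1$ and two copies $v^L,v^R$ of every variable. Let $\sim$ be the equivalence relation generated by relating each entry of $s$, in its left copy, to the corresponding entry of $t$, in its right copy. A collision must give equivalent elements equal values. Since $Y$ does not constrain $\vec w$, we can restrict $\sim$ to the constants and the copies of $\vec x,\vec y$.

Call $y_i$ *tied* if $y_i^L\sim y_i^R$. Call a copy of $y_i$ *linked* if it is equivalent to a copy of some $x_j$, and then call $y_i$ linked as well. On the constants and the copies of $\vec x$, let $\approx$ be generated by $\sim$ and all pairs $(x_j^L,x_j^R)$. In each of the following cases the indicated strategy has no collision.

- **(a)** Two distinct constants, a constant and a copy of some $y_i$, or copies of two distinct $y_i$ are equivalent. Choose constant values for $\vec y$ that make them differ.
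- **(b)** $y_i^L\sim x_j^L$ or $y_i^R\sim x_j^R$. Choose $y_i=\neg x_j$.
- **(c)** $y_i^L\sim x_j^R$ and $y_{i'}^R\sim x_{j'}^L$ with $i\ne i'$. Choose $y_i=x_{j'}$ and $y_{i'}=\neg x_j$.
- **(d)** $y_i$ is tied, and a copy of $y_{i'}$ with $i'\neq i$ is equivalent to a copy of $x_j$. Choose $y_i=x_j$ and $y_{i'}=\neg x_j$.
- **(e)** $y_i$ is tied and $0\approx1$. Take a simple path of generating pairs from $0$ to $1$, and let $y_i$ be the parity of those $x_j$ whose pair $(x_j^L,x_j^R)$ is used. In a collision this parity would differ on the two sides.

Assume that none of these cases applies.

Suppose first that some variable is tied. By (b) and (d), none is linked. By (a), a class that contains a copy of $y_i$ then contains only copies of $y_i$. By (e), some value of $\vec x$ respects $\sim$ when it is used on both sides. This yields a collision for every strategy, so the sentence is false.

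Suppose next that no variable is tied and at least two are linked. By (b) and (c), all linked copies lie on the same side, say the left. The class of a linked copy contains otherwise only right copies of $\vec x$, and each unlinked copy of a $y_i$ forms a class by itself. First give values to the classes without copies of $\vec y$, respecting the constants. This fixes $\vec x^L$. The strategy determines $\vec y^L$, which fixes the rest of $\vec x^R$, and the strategy then determines $\vec y^R$. Again every strategy has a collision.

In the remaining case no variable is tied, and at most one variable $y$ is linked. The other existential variables play no role. Absence of collisions is then a 2-CNF condition on the exponentially many values $y(\vec x)$, and its clauses can be recognized in polynomial time. As for DQBF with two existential variables [4], satisfiability is decidable in polynomial space, by reachability in the implication graph. ∎

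The choice of connective matters too. If the two function values only have to differ, the problem is easy for every prefix.

**Theorem 19.** *Truth of sentences $\exists f\,\Pi\,(f(s)\oplus f(t))$, with an arbitrary propositional prefix $\Pi$, is decidable in logarithmic space.*

*Proof.* Form an undirected graph on the constants and variables by joining the $i$-th entries of $s$ and $t$, for each $i$. Order its vertices as $0$, $1$, and then the variables in the order of $\Pi$.

If the constant $1$ and every existential variable are each the first vertex of their component, the universal player can force $s=t$ by copying values. The sentence is then false.

Otherwise there is a simple path from some vertex $a$ to a later vertex $b$ that is existential or the constant $1$. The existential player can ensure $a\ne b$. Let $f$ be the parity of the argument positions on this path. Then $f(s)\oplus f(t)=a\oplus b=1$, so the sentence is true.

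The criterion can be tested in logarithmic space by Reingold's algorithm for undirected connectivity [13]. ∎

## 6 Conclusion

The levels of the exponential hierarchy can be read off from the number of literals in a second-order Boolean sentence. A function quantifier has an effect only if its symbol occurs with both signs, and one occurrence of each sign already gives it full strength. The computation itself can be stored entirely in the argument lists. Unbounded arity is essential here, since truth tables of bounded arity fit into polynomial space.

Several questions remain. Theorem 18 gives only an upper bound, and we do not know whether that fragment is decidable in polynomial time. Corollary 8 shows that a single block of propositional quantifiers and a matrix of constant size suffice for **NEXP**, as its one nesting can be removed with a universal variable. What is the least number of literals for level $k$ with one, two or three blocks? Finally, one could count distinct atoms as in [9], so that $\leftrightarrow$ and $\oplus$ are free. The argument of Theorem 17 then no longer applies. How many distinct atoms does level $k$ require?

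## References

1. S. Butler, M. T. Hajiaghayi, R. D. Kleinberg and T. Leighton. Hat guessing games. *SIAM J. Discrete Math.* 22 (2008).
2. A. K. Chandra, D. C. Kozen and L. J. Stockmeyer. Alternation. *J. ACM* 28 (1981).
3. C. Cheng, L.-H. Fung, J.-H. R. Jiang, F. Slivovsky and T. Tan. Fine-grained complexity analysis of dependency quantified Boolean formulas. *SAT 2025*, LIPIcs 341, article 10.
4. L.-H. Fung and T. Tan. On the complexity of $k$-DQBF. *SAT 2023*, LIPIcs 271, article 10.
5. G. Gottlob and C. H. Papadimitriou. On the complexity of single-rule datalog queries. *LPAR 1999*, LNCS 1705, 201–222.
6. M. Hannula, J. Kontinen, M. Lück and J. Virtema. On quantified propositional logics and the exponential time hierarchy. *GandALF 2016*, EPTCS 226, 198–212.
7. M. Hannula, J. Kontinen, M. Lück and J. Virtema. On the complexity of Horn and Krom fragments of second-order Boolean logic. *CSL 2021*. arXiv:2007.03867.
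8. R. M. Karp. Reducibility among combinatorial problems. *Complexity of Computer Computations*, Plenum (1972).
9. H. R. Lewis and W. D. Goldfarb. The decision problem for formulas with a small number of atomic subformulas. *J. Symbolic Logic* 38 (1973).
10. M. Lohrey. Model-checking hierarchical structures. *J. Comput. Syst. Sci.* 78 (2012).
11. M. Lück. Complete problems of propositional logic for the exponential hierarchy. arXiv:1602.03050 (2016).
12. G. Peterson, J. Reif and S. Azhar. Lower bounds for multiplayer noncooperative games of incomplete information. *Comput. Math. Appl.* 41 (2001).
13. O. Reingold. Undirected connectivity in log-space. *J. ACM* 55 (2008).
14. L. J. Stockmeyer. The polynomial-time hierarchy. *Theor. Comput. Sci.* 3 (1976).
15. C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theor. Comput. Sci.* 3 (1976).
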